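# The worst-case revenue of maximum entropy capacity control with many fare classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maglaras and Eren showed that, with two fare classes, a seller who repeatedly fits a maximum entropy (ME) distribution to censored sales and optimizes against it learns the optimal protection level. We determine how much of this result survives with $n$ classes, each forecast from its own sales. Demands are independent and discrete, have full support below capacity, and book in increasing fare order. The seller observes whether any request was refused, and the support of the ME forecast is large. In this setting the worst-case ratio of long-run revenue to optimal revenue is exactly $1/(n-1)$. We construct instances on which the policy almost surely closes the lowest fare forever and comes arbitrarily close to this ratio. We also prove the matching guarantee, without assuming that the controls converge. Finally, we show that with four classes a rule for reallocating censored sales can avoid suboptimal steady states only by agreeing with the Kaplan–Meier estimator below the largest availability. This holds when just one class has to be forecast.

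**Keywords:** Revenue management, censored demand, maximum entropy, nested protection levels, worst-case analysis, fluid limits.

## 1. Introduction

A revenue management system sets booking controls from a forecast, and those controls censor the data behind the next forecast. This feedback can sustain poor decisions indefinitely (Cooper et al., 2006). Maglaras and Eren (2010) proposed a simple remedy: keep each uncensored observation, spread the censored ones over larger values so as to maximize entropy, and optimize against the result. For two fare classes they showed that the protection level converges to the optimal one, provided the forecast has a sufficiently large support.

Airlines sell many more than two classes, and the procedure applies without change to each of them. This paper finds its exact worst-case performance in that setting.

**Background on the role of a third class:** Suppose the fares are 80, 200 and 400, booking in that order. Demand at 80 is ample. Demand at 200 exceeds capacity with probability $0.25$ and is zero otherwise. With probability $0.49$ a single passenger requests the fare of 400. Since $0.49\cdot400<200$, it is correct to protect no seat for her from the middle class. Every seat but one is worth $0.25\cdot200=50$ if withheld from the lowest class, so it should be sold at 80.

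The top passenger, however, is refused on a fraction $0.25\cdot0.49$ of flights. With a large support, ME reads nearly all of these observations as very large demands. The optimizer then treats these demands as independent of the middle class, although the middle class caused them. It values a withheld seat at about
$$50+0.75\cdot(0.25\cdot 0.49)\cdot400=86.75,$$
and closes the lowest fare. Further data confirm the forecast, and on a large aircraft the seller earns about $5/8$ of the optimum. One sell-out has been counted twice.

**Main results:** We consider $n$ classes with independent demands that have full support below capacity and book in increasing fare order. The seller observes whether each class was censored. We let first the number of flights, and then the size of the ME support, tend to infinity.

1. The ME policy earns an expected revenue of at least $1/(n-1)$ times the optimum on all but a vanishing fraction of flights (Theorem 1).
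2. This constant cannot be improved for any $n$. More precisely, fix any fares $p_1>\dots>p_n$ and any $J\ge2$ with $p_J>2p_n$. For a suitable capacity and demands, the ratio is almost surely eventually at most $p_J/\big(J(p_J-p_n)\big)+\epsilon$ (Theorem 2).

Thus asymptotic optimality stops at two classes, and the loss does not require unusual fares. For the evenly spaced fares $n,n-1,\dots,1$ the worst-case ratio has order $1/n$. With divisible capacity, the booking limits of Ball and Queyranne (2009) guarantee order $1/\ln n$ for these fares while using no data.

The guarantee is the harder half, because we have no convergence result for the controls. Its proof rests on a differential inequality for the forecast value of a seat (Lemma 5). The inequality compares the rate at which new censoring inflates this value with the rate at which old errors are diluted.

**Literature survey:** The closest work is Maglaras and Eren (2010), whose estimator we use and whose analysis covers two classes. Guo et al. (2012) survey other uncensoring methods. For many classes, van Ryzin and McGill (2000) and Kunnumkal and Topaloglu (2009) obtain convergence by adjusting protection levels directly, without a forecast. The loss found here is therefore a property of the policy, not an information limit.

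In inventory control, Huh et al. (2011) prove convergence of the myopic Kaplan–Meier policy, and Besbes and Muharremoglu (2013) quantify the value of observing whether demand was lost. Kumar and Mouchtaki (2026) compute exact worst-case regret for newsvendor policies with fixed censoring levels. Han et al. (2026) obtain near-optimal regret in a multi-period model with optimistic forecasts whose bias shrinks with the sample size. The bias of ME does not shrink in this way. Chen et al. (2026) study robust multistage decisions over the demand laws compatible with a fixed censored record. We know of no earlier tight revenue ratio for an uncensoring and re-optimization loop with more than two classes.

Several ideas are borrowed. The fluid argument is in the spirit of the differential inclusion method of Benaïm et al. (2005). Lemma 5 writes a derivative as a sum of coordinate influences, as in the Margulis–Russo formula, and uses the inequality of Harris (1960). The cost of treating dependent variables as independent is studied in static problems by Agrawal et al. (2012). The steady states of §5 resemble the self-confirming equilibria of Fudenberg and Levine (1993).

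## 2. Single-resource capacity control with $n$ fare classes

### 2.1 The full information benchmark

A seller has $C\ge1$ seats and $n\ge2$ classes with fares $p_1>\dots>p_n>0$. Class $n$ books first and class 1 last. The demands $D_j$ are independent nonnegative integer random variables, with $\pi_j(d)=\mathbb P(D_j=d)$.

A *control* is an integer vector $L$ with $0=L_0\le L_1\le\dots\le L_{n-1}\le L_n=C$, where $L_j$ seats are protected for classes $1,\dots,j$. Let $X_j$ be the number of seats left when class $j$ arrives, and $A_j$ the number available to it:
$$X_n=C,\qquad A_j=X_j-L_{j-1},\qquad X_{j-1}=\max\{X_j-D_j,\,L_{j-1}\}.$$
Class $j$ buys $\min\{D_j,A_j\}$ seats. Note that $X_j\ge L_j$ and that $A_j$ is independent of $D_j$. We write $V(L)$ for the expected revenue and $V^*=\max_LV(L)$.

For integers $x$, put $m_0(x)=p_1\mathbf 1\{x\le0\}$ and
$$m_j(x)=\mathbb E\min\{p_j,m_{j-1}(x-D_j)\}=p_j-\sum_{0\le d<x}\pi_j(d)\,u_j(x-d),\tag{1}$$
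where $u_j(z)=(p_j-m_{j-1}(z))^+$. This is the optimal marginal value of seat $x$ when classes $j,\dots,1$ remain, capped at $p_j$. It is nonincreasing in $x$ and equals $p_j$ for $x\le0$. We call $L$ *optimal for $\pi$* if, for $1\le j<n$,
$$m_j(x)\ge p_{j+1}\ \text{ for }x\le L_j,\qquad m_j(x)\le p_{j+1}\ \text{ for }L_j<x\le C.\tag{2}$$
Such controls exist and earn $V^*$ (Appendix A). For such a control and $z\le C$,
$$u_j(z)=\big(p_j-m_{j-1}(z)\big)\mathbf 1\{z>L_{j-1}\}.\tag{3}$$

The marginal values of an arbitrary control are given by $v_0^L=0$ and
$$v_j^L(x)=p_j-\sum_{0\le d<x-L_{j-1}}\pi_j(d)\big(p_j-v^L_{j-1}(x-d)\big).\tag{4}$$
The function $v_j^L$ is nonnegative and depends on $L$ only through $L_1,\dots,L_{j-1}$.

For $x\le C$, formulas (1)–(4) involve only the probabilities $\pi_j(d)$ with $d<C$, and $m_j(x)$ is Lipschitz in them. We apply the same formulas to forecasts, which may place mass at $+\infty$. Expectations and undecorated symbols refer to the true laws. All lemmas are proved in Appendix B.

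**Lemma 1** *(a) $V(L)=\sum_{j=1}^n\sum_{L_{j-1}<x\le L_j}v_j^L(x)$.*

*(b) Under any laws, $m_j(x)\le v_j^L(x)$ for $j\ge1$ and $x\le C$, with equality if $L$ is optimal for those laws.*

### 2.2 The repeated problem with unknown demand distributions

The problem is repeated over flights $k=1,2,\dots$ with independent copies of the demands. The seller does not know $\pi$ and uses control $L^k$ on flight $k$.

**Assumption 1:** For each class, the seller observes the sales $\min\{D_j,A_j\}$ and whether $D_j>A_j$. In the latter case the class is *censored*.

**Assumption 2:** $\pi_j(d)>0$ for $1\le j<n$ and $0\le d<C$.

Maglaras and Eren do not make Assumption 1. They obtain the same information on some flights by protecting one extra seat at random. We supply it free on every flight, so the losses below cannot be attributed to that randomization. Assumption 2 is the counterpart of their positivity condition.

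**Problem formulation:** For the policy of §3, which has a support size parameter $S$, find
$$R_n=\inf\ \liminf_{S\to\infty}\ \liminf_{k\to\infty}\ \frac{1}{kV^*}\sum_{l=1}^k\mathbb E\,V(L^l),$$
where the infimum is over all $n$-class instances satisfying Assumptions 1 and 2.

## 3. The policy based on maximum entropy distributions

Fix $S\ge C+2$. Among the first $k$ flights, let $\kappa_j^k(d)$ be the fraction on which class $j$ was uncensored with demand $d$. Let $\zeta_j^k(d)$ be the fraction on which it was censored with $A_j=d-1$, which reveals that $D_j\ge d$. A *reallocation* of frequencies $(\kappa,\zeta)$ is a distribution of the form
$$\hat\pi(d)=\kappa(d)+\sum_{e\le d}z_{ed},\qquad z_{ed}\ge0,\qquad\sum_{d\ge e}z_{ed}=\zeta(e).\tag{5}$$

**Algorithm 1: Maximum entropy capacity allocation for $n$ fare classes**

1. Start from any control $L^1$.
2. After flight $k$, let $\hat\pi_j^k$ be the reallocation of $(\kappa_j^k,\zeta_j^k)$ on $\{0,\dots,S-1\}$ with the largest entropy.
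3. Choose a control $L^{k+1}$ that is optimal for $\hat\pi^k$, breaking ties in any nonanticipating way, and return to step 2.

Step 2 is the program of Maglaras and Eren, applied to each class. By subadditivity of entropy, the product of these forecasts also has maximum entropy among joint laws whose marginals satisfy (5). We need only one property of the maximizer.

**Lemma 2** *For $d<C$, $\ 0\le\hat\pi_j^k(d)-\kappa_j^k(d)\le 1/(S-C)$.*

## 4. Worst-case analysis of the ME policy

### 4.1 Preliminaries

A *profile* $g$ is a family of nonincreasing functions $g_j:\mathbb Z_+\to[0,1]$ with $g_j(0)=1$. It defines a forecast $\pi^g$ that puts mass $\pi_j(d)g_j(d)$ at $d$ and the remainder at $+\infty$. We write $m_j^g$, $u_j^g$ and $v_j^{L,g}$ for the corresponding quantities in (1) and (4).

A control $L$ generates the profile $G_j^L(d)=\mathbb P(A_j\ge d)$ and the censoring probabilities
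$$c_j(L)=\mathbb P(D_j>A_j)=\mathbb E\big[1-G^L_j(D_j)\big].$$
Let $g^k=k^{-1}\sum_{l\le k}G^{L^l}$. Given the past, the event $\{D_j=d\le A_j\}$ has probability $\pi_j(d)G_j^{L^l}(d)$ on flight $l$. The strong law for bounded martingale differences and Lemma 2 therefore give, almost surely,
$$\limsup_{k\to\infty}\ \max_{j,\ d<C}\big|\hat\pi_j^k(d)-\pi_j(d)g_j^k(d)\big|\le\frac1{S-C}.\tag{6}$$

**Lemma 3** *Let $L$ be optimal for $\pi^g$ for some profile $g$, let $1\le j<n$, and let $x\le C$.*

*(a) $v_j^L(x)\le m_j^g(x)$. In particular, $v_j^L(x)\le p_{j+1}$ if $x>L_j$.*

*(b) If $U$ is a control with $L_i\le U_i$ for $i<j$, then $v_j^L(x)\le v_j^U(x)$. If $L\le U$, then $V(L)\ge V(U)$.*

*(c) If $L_{j-1}<x\le L_j+1$, then $p_i\,c_i(L)\le v_j^L(x)$ for all $i\le j$.*

Part (c) suggests that each of the $j-1$ later classes can add at most one extra copy of a seat's true value to its forecast value. We therefore define a control $U$ by inflating marginal values by the factor $j$. Set $U_0=0$, $U_n=C$ and, successively for $j=1,\dots,n-1$,
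$$U_j=\min\big\{z\ge U_{j-1}:\ z=C\ \text{ or }\ j\,v_j^U(z+1)<p_{j+1}\big\}.\tag{7}$$

**Lemma 4** *$V(U)\ge V^*/(n-1)$.*

In §4.2 we show that the fluid model of the policy never protects more than $U$. Section 4.3 transfers this to Algorithm 1, and §4.4 gives the matching instances.

### 4.2 Analysis of the fluid model

The following inequality is the main step.

**Lemma 5** *Fix a profile $g$, an index $1\le j<n$, a seat $x\le C$ and a number $\lambda$. Let $\mathcal M$ be a nonempty set of controls, each optimal for $\pi^g$ and satisfying*
$$L_{j-1}<x\le L_j+1,\qquad v_j^L(x)\le\lambda .$$
*Let $h$ be a convex combination of $\{G^L:L\in\mathcal M\}$, and let $L^\circ\in\mathcal M$. Then, for some $b\ge b_0:=\prod_{i\le j}\pi_i(0)$,*
$$\frac{d}{d\eta}\,v_j^{L^\circ,\,g+\eta(h-g)}(x)\Big|_{\eta=0}\ \le\ b\,\big(j\lambda-m_j^g(x)\big).$$

A *fluid path* is a family of nondecreasing Lipschitz functions $T_L:[0,1]\to\mathbb R_+$, one for each control, with two properties. First, $\sum_LT_L(t)=t$. Second, $\dot T_L(t)>0$ only if $L$ is optimal for $\pi^{g(t)}$, where $g(t)=t^{-1}\sum_LT_L(t)G^L$. One may read $T_L(t)$ as the time spent using $L$. At almost every $t$,
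$$t\,\dot g(t)=\sum_L\dot T_L(t)\,G^L-g(t).\tag{8}$$

**Proposition 1** *Under Assumption 2, on every fluid path, $T_L(1)>0$ implies $L\le U$.*

**Proof:** Call $L$ *used* if $T_L(1)>0$. We argue by induction on $j$. Suppose every used control has $L_i\le U_i$ for $i<j$. If $U_j=C$ there is nothing to prove. Otherwise put
$$x=U_j+1,\qquad\lambda=v_j^U(x),\qquad\Delta=p_{j+1}-j\lambda>0,\qquad\psi(t)=m_j^{g(t)}(x).$$
The function $\psi$ is bounded and locally Lipschitz on $(0,1]$. Call $t\in(0,1)$ *regular* if $\psi$ and every $T_L$ are differentiable there. Almost every $t$ is regular.

*Step 1.* Let $t$ be regular with $\psi(t)\ge p_{j+1}$, and suppose every control optimal for $\pi^{g(t)}$ has $L_j\ge x-1$. We claim that
$$t\,\dot\psi(t)\le-b_0\Delta.\tag{9}$$
The set $\mathcal M=\{L:\dot T_L(t)>0\}$ satisfies the conditions of Lemma 5, by the induction hypothesis and Lemma 3(b). Take $L^\circ\in\mathcal M$. By Lemma 1(b), the function $t'\mapsto v_j^{L^\circ,g(t')}(x)$ lies above $\psi$ and touches it at $t$. Their derivatives at $t$ agree, so (8) and Lemma 5 give (9).

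*Step 2.* We show that $\psi\le p_{j+1}$ everywhere. Suppose $\psi(t_1)>p_{j+1}$, and let $(t_0,t_1]$ be the largest interval ending at $t_1$ on which $\psi>p_{j+1}$. On this interval every optimal control has $L_j\ge x$, so (9) gives
$$\psi(t)\ge\psi(t_1)+b_0\Delta\ln(t_1/t).$$
If $t_0>0$, this contradicts the maximality of the interval. If $t_0=0$, it contradicts boundedness.

*Step 3.* Suppose a used control $L$ has $L_j\ge x$. Choose a regular $t$ with $\dot T_L(t)>0$. Then $T_L(t)>0$ and $L$ is optimal for $\pi^g$, where $g=g(t)$. By (2) and Step 2, $\psi(t)=p_{j+1}$ is the maximum of $\psi$. Hence $\dot\psi(t)=0$.

Since $m_j^g(x)<p_j$, there is a least integer $z$ with $u_j^g(z)>0$, and $L_{j-1}<z\le x$. Put $d=x-z$. Then $0\le d<L_j-L_{j-1}$, so $G_j^L(d)=1$ and $g_j(d)\ge T_L(t)/t>0$. As $u_j^g$ is nondecreasing, (1) and Assumption 2 give
$$m_j^g(x-1)-m_j^g(x)\ \ge\ \pi_j(d)\,g_j(d)\,u_j^g(z)>0.$$
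Thus $m_j^g(x-1)>p_{j+1}$, and every optimal control $L'$ has $L'_j\ge x-1$. Step 1 now gives $\dot\psi(t)<0$, a contradiction. $\square$

### 4.3 Proof of the revenue guarantee

**Theorem 1** *Fix an instance satisfying Assumptions 1 and 2, and let $\epsilon>0$. There is an $S_0$ such that, for every $S\ge S_0$, Algorithm 1 almost surely satisfies*
$$\limsup_{k\to\infty}\ \frac1k\,\#\Big\{l\le k:\ V(L^l)<\frac{V^*}{n-1}\Big\}\le\epsilon .$$

**Proof:** Call $L$ *bad* if $V(L)<V^*/(n-1)$. If the theorem fails, there are support sizes $S_r\to\infty$ and, for each $r$, a sample path satisfying (6) on which bad controls have upper frequency greater than $\epsilon$. Choose $k_r\to\infty$ so that on path $r$:

- more than $\epsilon k_r$ of the first $k_r$ controls are bad;
- the maximum in (6) is at most $2/(S_r-C)$ for all $k\ge\sqrt{k_r}$.

Let $T_L^r(k/k_r)$ be the number of uses of $L$ in the first $k$ flights, divided by $k_r$, and interpolate linearly. These functions are nondecreasing, 1-Lipschitz, and sum to $t$. Along a subsequence they converge uniformly on $[0,1]$ to functions $T_L$.

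Suppose $L$ is not optimal for $\pi^{g(t)}$ at some $t>0$. Then one of the inequalities (2) fails strictly. By continuity it also fails for $\hat\pi^k$ on path $r$, whenever $r$ is large and $k/k_r$ lies in a fixed small neighborhood of $t$. Hence $T_L$ is constant near $t$. This shows that $T$ is a fluid path.

Some bad $L$ has $T_L(1)>0$. It is optimal for $\pi^{g(t)}$ at some $t$, and $L\le U$ by Proposition 1. Lemmas 3(b) and 4 give $V(L)\ge V(U)\ge V^*/(n-1)$, a contradiction. $\square$

### 4.4 Instances that attain the bound

**Theorem 2** *Fix fares $p_1>\dots>p_n>0$, an index $J\ge2$ with $p_J>2p_n$, and $\epsilon>0$. There are a capacity and demands satisfying Assumption 2 with the following property. Under Assumption 1, for all sufficiently large $S$, Algorithm 1 almost surely satisfies, for all sufficiently large $k$,*
$$L^k_{n-1}=C\qquad\text{and}\qquad V(L^k)\le\Big(\frac{p_J}{J\,(p_J-p_n)}+\epsilon\Big)V^*.$$

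**Proof:** *Construction.* Choose $w\in(p_n,p_J/2)$. For a parameter $s\in[0,1]$, put
$$q_i=\frac{p_{i+1}-w}{p_i-w}\quad(i<J),\qquad q_J=s,\qquad\rho_i=\prod_{l=i}^Jq_l=\frac{s(p_J-w)}{p_i-w}.$$
Thus $q_ip_i+(1-q_i)w=p_{i+1}$ for $i<J$. Define $P_0=0$ and $P_i=\rho_ip_i+(1-\rho_i)P_{i-1}$ for $i\le J$.

As $s$ goes from 0 to 1, $P_J$ moves continuously from 0 to $p_J$. Fix $s$ with $p_n<P_J<w$. Every $P_i$ is then below $w$, since $P_{i-1}\ge w$ would imply $P_i\ge w$. Hence $P_i-P_{i-1}=\rho_i(p_i-P_{i-1})\ge s(p_J-w)$, and
$$J\,s\,(p_J-w)<w.\tag{10}$$

Let $C\ge2^J$. Put $B_i=2^{i-1}$ for $i<J$, $B_J=C+1$, and $K_i=2^i-1$. The *nominal* demands are as follows:

- for $i\le J$, $D_i=B_i$ with probability $q_i$, and $D_i=0$ otherwise;
- for $J<i<n$, $D_i=0$;
- $D_n=C$.

To meet Assumption 2, each $D_i$ with $i<n$ is independently replaced, with probability $\delta>0$, by a uniform draw from $\{0,\dots,C\}$.

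For sequences indexed by $k$, write $a\lesssim a'$ if almost surely $\limsup_k(a-a')\le M(\delta+1/(S-C))$, where $M$ does not depend on $\delta$ or $S$. Write $a\approx a'$ if this holds in both directions. We take $\delta$ and $1/S$ small enough to preserve the finitely many strict inequalities below.

Let $\hat m_i$ be computed from $\hat\pi^k$, and let $f_i$ be the fraction of the first $k$ flights on which class $i$ was censored. A zero demand is never censored. By Lemma 2 and the strong law, for $i\le J$ and $x\le C$,
$$\hat m_i(x)\approx(1-q_i)\min\{p_i,\hat m_{i-1}(x)\}+(q_i-f_i)\min\{p_i,\hat m_{i-1}(x-B_i)\}+f_ip_i,\tag{11}$$
and $f_i\lesssim q_i$. Also, (1) implies $\hat m_{n-1}(x)\ge\min\{p_{n-1},\hat m_i(x)\}$ for all $i<n$.

*Step 1: lower bounds on the controls.* We have $\hat m_i(K_i)\gtrsim p_{i+1}-w$ for $0\le i<J$. This is clear for $i=0$, and (11) gives inductively $\hat m_i(K_i)\gtrsim q_i(p_i-w)=p_{i+1}-w$. Since $K_{i-1}<B_i$ and $p_i-w>w$, it follows for $1\le i<J$ that
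$$\hat m_i(K_{i-1})\gtrsim q_ip_i+(1-q_i)(p_i-w)>p_{i+1}.$$
Moreover $\hat m_{n-1}(K_{J-1})\gtrsim\min\{p_{n-1},p_J-w\}>p_n$. Hence, eventually,
$$L_i^k\ge K_{i-1}\quad(1\le i<J),\qquad L^k_{n-1}\ge K_{J-1}.\tag{12}$$

*Step 2: upper bounds on the controls.* We show by induction on $i=1,\dots,J-1$ that $L_i^k=K_{i-1}$ eventually and that $\hat m_i(K_i+1)\lesssim P_i$. At stage $i$ we know that $L^k_{i-1}\le K_{i-1}$ eventually and that $\hat m_{i-1}(K_{i-1}+1)\lesssim P_{i-1}$. Both facts are trivial for $i=1$.

Consider a late flight with nominal demands on which $D_l=0$ for some $l$ with $i<l\le J$. By (12), $X_{l-1}=X_l\ge K_{l-1}$. Therefore
$$X_i\ge K_{l-1}-\sum_{i<l'<l}B_{l'}=K_i,\qquad A_i\ge K_i-K_{i-1}=B_i,$$
and class $i$ is not censored. On late nominal flights, censoring of class $i$ thus requires all of $D_i,\dots,D_J$ to be positive. Hence $f_i\lesssim\rho_i$. Now (11) yields
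$$\hat m_i(K_i+1)\lesssim(1-f_i)P_{i-1}+f_ip_i\lesssim P_i,$$
$$\hat m_i(K_{i-1}+1)\lesssim(1-q_i)P_{i-1}+q_ip_i<p_{i+1}.$$
The second line and (12) give $L_i^k=K_{i-1}$ eventually.

*Step 3: the lowest class closes.* Consider a late nominal flight with $D_i,\dots,D_J$ all positive. Class $J$ is censored. Whenever class $l+1$ is censored, with $i\le l<J$, we have $X_l=K_{l-1}<B_l$, so class $l$ is censored too. Hence $f_i\gtrsim\rho_i$ for $i\le J$.

By (11) and induction, $\hat m_i(C)\gtrsim P_i$ for $i\le J$. So $\hat m_{n-1}(C)\gtrsim\min\{p_{n-1},P_J\}>p_n$, and eventually $L^k_{n-1}=C$.

*Step 4: revenue.* With class $n$ closed, $V(L^k)\le sp_JC+p_12^J+n\delta p_1C$. Selling every seat to class $n$ shows that $V^*\ge p_nC$. By (10),
$$\frac{V(L^k)}{V^*}\le\frac{w}{p_n}\cdot\frac{p_J}{J(p_J-w)}+\frac{p_1}{p_n}\Big(\frac{2^J}{C}+n\delta\Big).$$
Choose $w$ close to $p_n$, then $C$ large, and then $\delta$ small. $\square$

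**Corollary 1** *$R_n=1/(n-1)$ for every $n\ge2$.*

**Proof:** Theorem 1 and Fatou's lemma give $R_n\ge1/(n-1)$, which settles $n=2$. For $n\ge3$, apply Theorem 2 with $J=n-1$, and let $\epsilon$ and $p_n/p_{n-1}$ tend to zero. $\square$

## 5. Extensions

One might hope to remove the loss by replacing entropy with another criterion. A *rule* is any map from frequencies $(\kappa,\zeta)$ to a reallocation (5). A demand $D$ and an independent availability $A$ generate the exact frequencies
$$\kappa(d)=\mathbb P(D=d)\,\mathbb P(A\ge d),\qquad\zeta(d)=\mathbb P(A=d-1)\,\mathbb P(D\ge d).\tag{13}$$
A control $L$ is a *steady state* of the rule if it is optimal for the forecasts computed from the exact frequencies that $L$ generates. The results of this section concern steady states only; we make no claim about convergence to them.

With two classes, every steady state of every rule is optimal. Indeed $A_1\ge L_1$, so the forecast of $m_1(x)$ is exact for $x\le L_1+1$. With more classes the choice of rule matters.

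### 5.1 Rules that differ from Kaplan–Meier

The estimator of Kaplan and Meier (1958) is itself a reallocation (Efron, 1967). On the frequencies (13) it returns the true probabilities up to the largest value of $A$. Any departure from it below that value can be exploited.

**Proposition 2** *Let $A$ be a nonnegative integer random variable with largest possible value $a\ge2$. Let $D$ be independent of $A$, with law $\mu$ and $\mu(0)>0$. Suppose a rule maps the frequencies (13) to a law $\hat\mu$ with $\hat\mu(d)\ne\mu(d)$ for some $d<a$. Then there is a four-class instance, with $D_2\sim\mu$ and the other three laws known to the seller, in which the rule has a steady state $L$ with $V(L)<V^*$.*

**Proof:** Take $C=a+1$, $D_4=C$, $D_3=a-A$, $D_2=D$ and $(L_1,L_2,L_3)=(0,0,a)$. Then $A_2=A$, so class 2 is forecast by an independent variable $\hat D\sim\hat\mu$.

Let $u:\{1,\dots,C\}\to(0,1)$ be nondecreasing, and put $u(z)=0$ for $z\le0$. Set $p_1=2$ and $p_2=1$, and choose $D_1$ with $2\,\mathbb P(D_1\ge z)=1-u(z)$ for $1\le z\le C$. Then $u_2=u$. Every reallocation has $\hat\mu(0)=\mu(0)$, so $\hat m_2(1)=m_2(1)<1$. Choose $p_3\in(m_2(1),1)$.

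Now $L_1=L_2=0$ satisfy (2) under both the true laws and the forecast, and
$$m_3(a+1)=1-\mathbb E\,u(A+1-D),\qquad m_3(a)=1-\mathbb E\,u(A-D)-(1-p_3)\mathbb P(A=0).$$
The same formulas hold for $\hat m_3$ with $\hat D$ in place of $D$. All four values lie in $(0,p_3)$.

Every $p_4\in[\hat m_3(a+1),\hat m_3(a)]$ makes $L$ a steady state. By Lemma 1, raising $L_3$ by one changes revenue by $m_3(a+1)-p_4$, and lowering it changes revenue by $p_4-m_3(a)$. If all these steady states earned $V^*$, we would therefore have, for every $u$,
$$\mathbb E\,u(A+1-\hat D)\le\mathbb E\,u(A+1-D),\qquad\mathbb E\,u(A-\hat D)\ge\mathbb E\,u(A-D).$$
For $1\le t\le a$, let $u$ tend to $\mathbf 1\{z\ge t+1\}$ in the first inequality and to $\mathbf 1\{z\ge t\}$ in the second. This gives $\mathbb P(A-\hat D\ge t)=\mathbb P(A-D\ge t)$. But if $d<a$ is the first point where $\hat\mu$ and $\mu$ differ, these probabilities differ at $t=a-d$ by $(\hat\mu(d)-\mu(d))\,\mathbb P(A=a)\ne0$. $\square$

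### 5.2 A rule with exponential loss

The guarantee of Theorem 1 does not extend to the steady states of arbitrary rules. The *minimal rule* records each censored demand as $A_j+1$, the smallest value consistent with the observation.

**Proposition 3** *Let $n=2\ell+1$ and $\epsilon>0$. There is an instance satisfying Assumption 2 in which the minimal rule has a steady state $L$ with $V(L)\le(2^{-\ell}+\epsilon)V^*$. Moreover, $L$ is the only optimal control for its forecast.*

**Proof:** For positive integers $M_1,\dots,M_\ell$, set $L_{2i}=M_1+\dots+M_i$ and $L_{2i-1}=L_{2i-2}$. Take $C>L_{2\ell}$. Nominally, $D_{2i}$ is uniform on $\{0,\dots,M_i\}$ and every odd class has demand $C+1$. Perturb classes $1,\dots,n-1$ with probability $\delta$, as in Theorem 2.

On nominal flights, $A_{2i}=M_i$ and $A_{2i-1}=M_i-D_{2i}$. Up to $O(\delta)$ in total variation, the forecast demands of classes $2i$ and $2i-1$ are therefore $\xi_i$ and $M_i+1-\xi_i'$, with $\xi_i,\xi_i'$ independent and uniform on $\{0,\dots,M_i\}$.

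The forecasts do not depend on the fares, so we may define $p_1=1$ and
$$p_{j+1}=\tfrac12\big(\hat m_j(L_j)+\hat m_j(L_j+1)\big).$$
Inductively $\hat u_j(L_{j-1})=0<\hat u_j(L_{j-1}+1)$. The demand value $L_j-L_{j-1}$ is never censored, so it has positive forecast mass. By (1), $\hat m_j(L_j)>\hat m_j(L_j+1)$. Thus $0<p_{j+1}<p_j$, the induction continues, and $L$ is the only control satisfying (2) for the forecast.

The nominal forecast demands of classes $1,\dots,2i-2$ total less than $2L_{2i-2}+i$. Hence $\hat m_{2i-2}(z)=O(\delta)$ for $z\ge2L_{2i-2}+i$. Applying (1) twice gives
$$p_{2i+1}\le\hat m_{2i}(L_{2i})\le p_{2i-1}\,\mathbb P\big(\xi_i'-\xi_i\le L_{2i-2}+i\big)+O(\delta).$$
Given $\eta>0$, choose $M_1,M_2,\dots$ successively so that each of these probabilities is at most $\frac12+\eta$. Then $p_n\le(\frac12+\eta)^\ell+O(\delta)$.

Finally, $V(L)\le p_nC+L_{2\ell}$, while reserving all seats for class 1 earns at least $(1-\delta)C$. Take $\eta$ small, then $C$ large, and then $\delta$ small. $\square$

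## 6. Concluding remarks

Class-by-class ME uncensoring can count a single sell-out once for each class that it affects. With a large forecast support, this costs a factor of exactly $n-1$ in the worst case. For two classes the factor is one, in agreement with the optimality found by Maglaras and Eren. Proposition 2 shows that, with four classes, another reallocation criterion cannot remove all suboptimal steady states unless it reproduces Kaplan–Meier below the largest availability.

Our results are asymptotic. The threshold $S_0$ depends on the instance, and we give no rate in the number of flights. We have not treated supports comparable to capacity, sales data without the censoring indicator, or an ME fit to the joint sales record of each flight. The last of these would retain the dependence that Algorithm 1 discards, but it requires optimizing against dependent forecasts.

## A. Results used without proof

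**Optimal protection levels** (Brumelle and McGill, 1993; Talluri and van Ryzin, 2004, §2.2.2). In the model of §2.1, the optimal value $V_j^*(x)$ of $x$ seats for classes $j,\dots,1$ is concave in $x$. It is optimal to protect seat $x$ from class $j+1$ when $V_j^*(x)-V_j^*(x-1)>p_{j+1}$, and to offer it when the reverse inequality holds. Either choice is optimal at equality. Differencing the Bellman equation gives $m_j(x)=\min\{p_j,V_j^*(x)-V_j^*(x-1)\}$ for $x\ge1$, so these conditions are (2).

**Harris's inequality** (Harris, 1960). If $F$ and $F'$ are bounded, coordinatewise nonincreasing functions of finitely many independent real random variables, then $\mathbb E[FF']\ge\mathbb E F\,\mathbb E F'$. The inequality reverses if one of the two functions is nondecreasing instead.

## B. Proofs

**Proof of Lemma 1:** (a) Let $V_j^L(x)$ be the expected revenue from classes $j,\dots,1$ with $x$ seats, when a class $i$ that finds $y$ seats buys $\min\{D_i,(y-L_{i-1})^+\}$. For $x\le L_{j-1}$ we have $V_j^L(x)=V_{j-1}^L(x)$.

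For $x>L_{j-1}$, compare systems with $x$ and $x-1$ seats. If $x-D_j\le L_{j-1}$, the first sells one more seat at $p_j$ and both end at $L_{j-1}$. Otherwise both sell $D_j$ seats. By induction, $V_j^L(x)-V_j^L(x-1)=v_j^L(x)$. Summing the increments of $V_n^L$ proves (a).

(b) By induction on $j$, for $z\le C$,
$$u_j(z)\ge(p_j-m_{j-1}(z))\mathbf 1\{z>L_{j-1}\}\ge(p_j-v^L_{j-1}(z))\mathbf 1\{z>L_{j-1}\}.$$
Now compare (1) with (4). If $L$ is optimal, both inequalities are equalities, by (3) and induction. $\square$

**Proof of Lemma 2:** The lower bound is part of (5). If $\hat\pi(d)>\kappa(d)$, some censored mass sits at $d$ and may be moved to any $d'>d$. A small such move would increase entropy if $\hat\pi(d')<\hat\pi(d)$. So $\hat\pi(d')\ge\hat\pi(d)$ for all $d<d'<S$, and $\hat\pi(d)\le1/(S-d)$. $\square$

**Proof of Lemma 3:** (a) Subtracting (4) from the forecast version of (1), and using (3), gives
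$$m_j^g(x)-v_j^L(x)=\mathbb E\big[(1-g_j(D_j))\,u_j^g(x-D_j)\big]+\mathbb E\big[(m_{j-1}^g-v_{j-1}^L)(x-D_j)\,\mathbf 1\{x-D_j>L_{j-1}\}\big].\tag{14}$$
The last term vanishes for $j=1$, so the difference is nonnegative by induction. The second claim follows from (2).

(b) We have $v_j^L(x)=\mathbb E\,\phi^L(x-D_j)$, where $\phi^L(z)$ equals $p_j$ for $z\le L_{j-1}$ and $v_{j-1}^L(z)$ otherwise. For $z\le U_{j-1}$, part (a) gives $\phi^L(z)\le p_j=\phi^U(z)$. For $z>U_{j-1}$, induction gives $\phi^L(z)\le\phi^U(z)$. This proves the first claim.

By (a) and the proof of Lemma 1, for every $i\le n$ the function $y\mapsto p_iy+V^L_{i-1}(x-y)$ is nondecreasing on $0\le y\le(x-L_{i-1})^+$. If $L\le U$, then from any given state $U$ sells no more to class $i$ than $L$ does. Hence $V_{i-1}^U\le V_{i-1}^L$ implies $V_i^U\le V_i^L$, which proves the second claim.

(c) Fix $i$. For $i\le l\le j$ and $z>L_{l-1}$, let $\gamma_l(z)$ be the probability that class $i$ is censored when class $l$ finds $z-1$ seats. It is nonincreasing in $z$. We show by induction on $l$ that $p_i\gamma_l(z)\le v_l^L(z)$ for $L_{l-1}<z\le C$.

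For $l=i$, censoring is the event $z-D_i\le L_{i-1}$, and the claim follows from (4). For $l>i$, condition on $D_l$. If $z-D_l>L_{l-1}$, use the induction hypothesis at $z-D_l$. Otherwise $L_{l-1}$ seats remain, and by induction and (a),
$$p_i\gamma_{l-1}(L_{l-1}+1)\le v_{l-1}^L(L_{l-1}+1)\le p_l.$$
Averaging over $D_l$ proves the claim. Finally, $X_j\ge L_j\ge x-1$, so $c_i(L)\le\gamma_j(x)$. $\square$

**Proof of Lemma 4:** Let $L^*$ be optimal for $\pi$. If $U_j<C$, then $m_j(U_j+1)\le v_j^U(U_j+1)<p_{j+1}$. Hence $L^*\le U$.

Take a seat $x$ with $U_{j-1}<x\le U_j$. By Lemma 1, it contributes $v_j^U(x)$ to $V(U)$, and it contributes $m_i(x)$ to $V^*$ for some $i\ge j$. If $i=j$, then $m_i(x)\le v_j^U(x)$. If $i>j$, then $j<n$, and (7) gives
$$m_i(x)\le p_{j+1}\le j\,v_j^U(x)\le(n-1)\,v_j^U(x).$$
Summing over $x$ completes the proof. $\square$

**Proof of Lemma 5:** Put $Z_i=x-\sum_{i<l\le j}D_l$ for $0\le i\le j$. For $1\le i\le j$ define
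$$Y_i=u_i^g(Z_{i-1})\prod_{i\le l<j}\mathbf 1\{Z_l>L^\circ_l\},\qquad W_i=\prod_{i<l\le j}g_l(D_l).$$
Both are nonnegative and nonincreasing in every demand, and $W_i$ does not depend on $D_i$. Set
$$e_i=\mathbb E[Y_i(1-g_i(D_i))],\qquad I_i=\mathbb E[W_iY_i(1-g_i(D_i))],\qquad H_i=\mathbb E[W_iY_i(1-h_i(D_i))].$$
Finally, let $b_i=\mathbb E[W_iY_i]/p_i$ and $b=\max_{1\le i\le j}b_i$. On the event $D_1=\dots=D_j=0$ we have $W_1=1$ and $Y_1=p_1$. Hence $b\ge b_0$.

*Step 1: two identities.* Iterating (14) gives
$$\sum_{i=1}^je_i=m_j^g(x)-v_j^{L^\circ}(x)\ \ge\ m_j^g(x)-\lambda.\tag{15}$$
Let $\dot v_i(z)$ be the derivative of $v_i^{L^\circ,\,g+\eta(h-g)}(z)$ at $\eta=0$. Differentiating (4), and using (3) and Lemma 1(b), gives
$$\dot v_i(z)=\mathbb E\big[(g_i-h_i)(D_i)\,u_i^g(z-D_i)\big]+\mathbb E\big[g_i(D_i)\,\dot v_{i-1}(z-D_i)\,\mathbf 1\{z-D_i>L^\circ_{i-1}\}\big].$$
Iterating this recursion yields
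$$\dot v_j(x)=\sum_{i=1}^jH_i-\sum_{i=1}^jI_i.\tag{16}$$

*Step 2: new censoring.* If $Y_j>0$, then (3) gives $x-D_j>L_{j-1}$ for every $L\in\mathcal M$. Thus $D_j\le L_j-L_{j-1}$ and $G_j^L(D_j)=1$ for every such $L$. Therefore $H_j=0$.

For $i<j$, the factor $1-h_i(D_i)$ is nondecreasing. Its mean is a convex combination of the $c_i(L)$ with $L\in\mathcal M$, so it is at most $\lambda/p_i$ by Lemma 3(c). Harris's inequality gives $H_i\le b_i\lambda$. Hence
$$\sum_{i=1}^jH_i\le(j-1)\,b\,\lambda.\tag{17}$$

*Step 3: auxiliary bounds.* Let $a_i=\mathbb E\,g_i(D_i)$ and $N_i=\prod_{i<l\le j}a_l$, so that $N_0\le N_1\le\dots\le N_j=1$. Harris's inequality, applied conditionally on $D_i$, gives
$$I_i\ge N_i\,e_i.\tag{18}$$

Define $Q_0=0$, $Q_i=p_i-a_i(p_i-Q_{i-1})$ and $\beta_i=1-Q_{i-1}/p_i$. We check by induction that $m_i^g\ge Q_i\ge0$ everywhere. If this holds for $i-1$, then $Q_{i-1}\le m_{i-1}^g(x)\le p_i$, because $x>L^\circ_{i-1}$. Hence $0\le\beta_i\le1$ and $u_i^g\le p_i\beta_i$. Then (1) gives $m_i^g\ge p_i-a_ip_i\beta_i=Q_i\ge0$.

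In particular $Y_i\le p_i\beta_i$, so $e_i\le(1-a_i)p_i\beta_i=Q_i-Q_{i-1}$. Summing gives
$$\sum_{l<i}e_l\le Q_{i-1}=p_i(1-\beta_i).\tag{19}$$
The fares decrease with the index, so $\beta_{i+1}\le1-Q_i/p_i=a_i\beta_i$ for $i<j$. Hence $\beta_i\le\prod_{l<i}a_l$, and $N_ia_i\beta_i\le N_0$. Using $Y_i\le p_i\beta_i$ again, we obtain two bounds on $b_i$:
$$b_i\le N_i\beta_i,\qquad b_i=\frac{I_i+\mathbb E[W_i\,g_i(D_i)\,Y_i]}{p_i}\le\frac{I_i}{p_i}+N_0.\tag{20}$$

*Step 4: dilution of old errors.* Fix $i$ and split $b_i\sum_le_l$ into three parts.

- For $l>i$, we have $b_i\le N_i\le N_l$, so $b_ie_l\le I_l$ by (18).
- For $l=i$, the first bound in (20) and (18) give $b_ie_i\le\beta_iI_i$.
- For $l<i$, the second bound in (20), together with (19) and (18), gives
$$b_i\sum_{l<i}e_l\le(1-\beta_i)I_i+N_0\sum_{l<i}e_l\le(1-\beta_i)I_i+\sum_{l<i}I_l.$$

Adding these gives $b_i\sum_le_l\le\sum_lI_l$. Maximizing over $i$ and using (15),
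$$\sum_{l=1}^jI_l\ge b\,\big(m_j^g(x)-\lambda\big).$$
With (16) and (17), this yields $\dot v_j(x)\le b\,(j\lambda-m_j^g(x))$. $\square$

## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

M. O. Ball and M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4):950–963, 2009.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

O. Besbes and A. Muharremoglu. On implications of demand censoring in the newsvendor problem. *Management Science*, 59(6):1407–1424, 2013.

S. L. Brumelle and J. I. McGill. Airline seat allocation with multiple nested fare classes. *Operations Research*, 41(1):127–137, 1993.

J. Chen, S. Jin, and H. Qin. The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323, 2026.

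W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt. Models of the spiral-down effect in revenue management. *Operations Research*, 54(5):968–987, 2006.

B. Efron. The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 4:831–853, 1967.

D. Fudenberg and D. K. Levine. Self-confirming equilibrium. *Econometrica*, 61(3):523–545, 1993.

P. Guo, B. Xiao, and J. Li. Unconstraining methods in revenue management systems: Research overview and prospects. *Advances in Operations Research*, Article 270910, 2012.

Y. Han, X. Fan, J. Zhang, and Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

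W. T. Huh, R. Levi, P. Rusmevichientong, and J. B. Orlin. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59(4):929–941, 2011.

E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53:457–481, 1958.

R. Kumar and O. Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.

S. Kunnumkal and H. Topaloglu. A stochastic approximation method for the single-leg revenue management problem with discrete demand distributions. *Mathematical Methods of Operations Research*, 70:477–504, 2009.

C. Maglaras and S. Eren. A maximum entropy joint demand estimation and capacity control policy. Working Paper 2010-3, Center for Pricing and Revenue Management, Columbia University, 2010. Published in *Production and Operations Management*, 24(3):438–450, 2015.

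K. T. Talluri and G. J. van Ryzin. *The Theory and Practice of Revenue Management*. Springer, 2004.

G. van Ryzin and J. McGill. Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science*, 46(6):760–775, 2000.
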